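# Step-Size Stability of the Last Iterate: A Proof by a Minimum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Gower and Taylor (2026) bound the suboptimality of the last iterate of model-based stochastic methods in terms of a stability index. We give a short, self-contained proof of their bound, with the same assumptions and constants, for arbitrary positive step sizes. The proof rests on one observation: after an explicit correction is subtracted from the expected losses, the last iterate is the best iterate. The textbook estimate for the average loss then finishes the argument. No recursion over tail averages, auxiliary sequence of points or Moreau envelope is needed.

## 1. Introduction

The performance of stochastic gradient descent (SGD) deteriorates quickly once its step size is too large. The stochastic Polyak step size (SPS), the non-negative Gauss-Newton step (NGN) and the stochastic proximal point method (SPP) tolerate much larger values. Schaipp et al. (2026) explain this difference through a quantity they call the *stability index*.

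Their main result, Theorem 3.4, bounds the expected loss of the last iterate in terms of this index, and it is the bound evaluated in their experiments. Its proof is by reference to Defazio et al. (2023). For a run of length $T$, that argument applies a basic inequality to $T$ different comparison points and combines the results through an identity for weighted tail averages.

For a descent method no such combination is necessary: the last loss is the smallest, and hence at most the average. We show that this reasoning also works for stochastic, nonsmooth problems.

**Summary and contributions.**

- We prove the last-iterate bound at full strength from two applications of the basic inequality (Theorem 3.3). The first shows that a corrected loss sequence attains its minimum at time $T$. The second bounds the average of that sequence.
- We derive the comparisons of SPS, NGN and SPP with SGD from a single lemma, without computing any of their updates (Lemma 4.1).

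**Limitations.** Our contribution is the passage from the basic inequality to the last iterate. The bound and the basic inequality themselves are known. We do not revisit the separate stationarity result for weakly convex problems (Schaipp et al., 2026, Thm. 3.6).

**Setup and background.** The problem is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathbb E_s[f(x,s)],$$

where $f$ is real-valued and attains its minimum. The starting point $x_1$ and the step sizes $\alpha_t>0$ are deterministic. The samples $s_1,s_2,\dots$ are independent copies of $s$, and all maps are assumed measurable.

**Notation.** The norm $\|\cdot\|$ is Euclidean. We fix a horizon $T\in\mathbb N$ and an arbitrary point $x_\star\in\mathbb R^d$, and write

$$D:=\|x_1-x_\star\|,\qquad S_k:=\sum_{t=k}^T\alpha_t .$$

## 2. Related Work

**Model-based stochastic optimization.** The framework used below was developed by Asi & Duchi (2019) and Davis & Drusvyatskiy (2019). The stability index, and the statements we prove about it, are due to Schaipp et al. (2026).

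**Tail averages.** The idea of using a past iterate as the comparison point goes back to Zhang (2004) and Shamir & Zhang (2013), and we rely on it too. Shamir and Zhang reach the last iterate by removing one term at a time from an average. Lin et al. (2016) and Orabona (2020) state this step as a lemma on sequences.

Defazio et al. (2023, Lem. 5, Thm. 10) give the version for general step sizes. With $F_t=\mathbb E[f(x_t)]$ and $A_k=S_k^{-1}\sum_{t\ge k}\alpha_tF_t$, it amounts to deriving

$$A_{k+1}-A_k=\frac{\alpha_k}{S_kS_{k+1}}\sum_{t=k}^T\alpha_t(F_t-F_k),$$

bounding each increment with its own comparison point, and summing. This is the closest earlier proof, and the technique remains in current use (Graldi et al., 2026; Schliserman & Koren, 2026). We replace the chain of increments with the choice of one minimizing index.

**Moving comparison points and envelopes.** Zamani & Glineur (2023) and Liu & Zhou (2024) compare the iterates with recursively defined convex combinations, apply Jensen's inequality, and choose weights that cancel the intermediate losses. Bounds with remaining step-size sums in the denominators, as in (5) below, already appear in the latter work.

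For smooth and composite problems, Grimmer & Shen (2026) and Condat & Richtárik (2026) obtain exact worst-case bounds by controlling a Moreau envelope with a shrinking parameter. These techniques can give sharper constants in their own settings. The bound considered here requires none of them.

**Selecting a good iterate.** Jain et al. (2019) pass from one good iterate to the next through a sequence of blocks, for a specially designed schedule. Beretta et al. (2026) compare the last and best iterates of the deterministic subgradient method by a dimension-dependent geometric argument.

Our selection is made once, after correcting the losses. Subtracting the solution of the equality case and then inspecting an extremum is the classical way to prove a discrete maximum principle. We are not aware of an earlier use of it for this bound.

## 3. Theoretical Analysis

Let $f_x(\cdot,s)$ denote a model of $f(\cdot,s)$ built at the point $x$. The method and its **stability index** $\delta_t$ are defined by

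$$x_{t+1}=\operatorname*{arg\,min}_{y\in\mathbb R^d}\Psi_t(y),\qquad \Psi_t(y):=f_{x_t}(y,s_t)+\frac{1}{2\alpha_t}\|y-x_t\|^2,\tag{1}$$

$$\boxed{\ \delta_t:=f(x_t,s_t)-\Psi_t(x_{t+1}).\ }\tag{2}$$

Throughout this section we work under the two assumptions of Schaipp et al. (2026). For all $x$, $y$ and $s$:

- **(A1)** $f_x(\cdot,s)$ is convex.
- **(A2)** $f_x(x,s)=f(x,s)$ and $f_x(y,s)\le f(y,s)$.

Since $\Psi_t(x_{t+1})\le\Psi_t(x_t)=f(x_t,s_t)$, we have $\delta_t\ge0$. Put

$$F_t:=\mathbb E[f(x_t)],\qquad \Delta_t:=\mathbb E[\delta_t].$$

Both theorems below are trivial if one of $\Delta_1,\dots,\Delta_T$ is infinite, so we assume that all are finite.

### 3.1 Average Iterate

We begin with the basic inequality, which is standard (cf. Schaipp et al., 2026, Lem. 3.2).

**Lemma 3.1.** *For $1\le k\le T$ and $u\in\{x_\star,x_k\}$,*

$$\sum_{t=k}^T\alpha_t\big(F_t-\mathbb E[f(u)]\big)\le\frac12\mathbb E\|x_k-u\|^2+\sum_{t=k}^T\alpha_t\Delta_t.\tag{3}$$

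*Proof.* By (A1), $\Psi_t$ is $1/\alpha_t$-strongly convex, and its minimizer is $x_{t+1}$. Together with (A2), this gives

$$\Psi_t(x_{t+1})+\frac{\|x_{t+1}-u\|^2}{2\alpha_t}\le\Psi_t(u)\le f(u,s_t)+\frac{\|x_t-u\|^2}{2\alpha_t}.$$

For $t\ge k$, the sample $s_t$ is independent of $(x_t,u)$. Insert (2) and take the expectation $\mathbb E_t$ over $s_t$:

$$\alpha_t\big(f(x_t)-f(u)\big)+\tfrac12\mathbb E_t\|x_{t+1}-u\|^2\le\tfrac12\|x_t-u\|^2+\alpha_t\mathbb E_t[\delta_t].\tag{4}$$

As $f$ is bounded below, (4) with $u=x_\star$ shows inductively that $f(x_t)$ and $\|x_{t+1}\|^2$ are integrable for $1\le t\le T$. We may therefore take total expectations in (4) and sum over $t=k,\dots,T$. ∎

**Theorem 3.2 (Average-iterate bound).** *Both $\min_{t\le T}F_t$ and $\mathbb E\big[f\big(S_1^{-1}\sum_{t=1}^T\alpha_tx_t\big)\big]$ are at most*

$$f(x_\star)+\frac{D^2}{2S_1}+\frac1{S_1}\sum_{t=1}^T\alpha_t\Delta_t .$$

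*Proof.* The function $f$ is convex, because $f(\cdot,s)=\sup_x f_x(\cdot,s)$. Hence both quantities are at most $S_1^{-1}\sum_t\alpha_tF_t$. Now use (3) with $k=1$ and $u=x_\star$. ∎

### 3.2 Last Iterate

The following is Theorem 3.4 of Schaipp et al. (2026), who state it in the form (6).

**Theorem 3.3 (Last-iterate bound).** *Under (A1) and (A2), the iterates (1) satisfy*

$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{D^2}{2S_1}+\sum_{t=1}^{T-1}\frac{\alpha_t\Delta_t}{S_{t+1}}+\Delta_T.\tag{5}$$

*The right-hand side is equal to*

$$\Omega_T^{\rm last}:=\frac{D^2}{2S_1}+\frac1{S_1}\sum_{t=1}^T\alpha_t\Delta_t+\sum_{k=1}^{T-1}\frac{\alpha_k}{S_{k+1}S_k}\sum_{t=k}^T\alpha_t\Delta_t.\tag{6}$$

*Proof.* For $T=1$ this is Lemma 3.1, so let $T\ge2$. Define the correction and the corrected loss by

$$c_t:=\sum_{j=1}^{t-1}\frac{\alpha_j\Delta_j}{S_{j+1}}+\Delta_T\mathbf 1_{\{t=T\}},\qquad q_t:=F_t-c_t .$$

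The $j$-th summand occurs in $c_t$ exactly when $t>j$, and the weights $\alpha_t$ of these indices add up to $S_{j+1}$. Therefore

$$\sum_{t=k}^T\alpha_t(c_t-c_k)=\sum_{t=k}^T\alpha_t\Delta_t\qquad\text{for }k<T.\tag{7}$$

*The last corrected loss is the smallest.* Let $k$ minimize $q_k$ over $\{1,\dots,T\}$. This index is deterministic, since the $q_t$ are numbers. If $k<T$, subtract (7) from (3) with $u=x_k$:

$$\sum_{t=k}^T\alpha_t(q_t-q_k)\le0 .$$

Every term is non-negative, so every term vanishes. Hence $q_T=\min_t q_t$, which also holds if $k=T$.

*The smallest is at most the average.* Subtract (7) from (3) with $k=1$ and $u=x_\star$. Since $c_1=0$, we get

$$S_1\big(q_T-f(x_\star)\big)\le\sum_{t=1}^T\alpha_t\big(q_t-f(x_\star)\big)\le\frac{D^2}{2}.$$

As $q_T=F_T-c_T$, this is (5).

Finally, $\frac{\alpha_k}{S_{k+1}S_k}=\frac1{S_{k+1}}-\frac1{S_k}$. So the coefficient of $\alpha_t\Delta_t$ in (6) is $1/S_{t+1}$ for $t<T$ and $1/\alpha_T$ for $t=T$, as in (5). ∎

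**Illustration of Theorem 3.3.** The correction spreads the cost $\alpha_j\Delta_j$ of step $j$ over the later iterates, in proportion to their step sizes. Step $T$ has no later iterates and bears its own cost. If $\alpha_t=\alpha$ and $\Delta_t=\Delta$, step $j<T$ adds $\Delta/(T-j)$ to each later correction. This accounts for the harmonic sum in

$$\Omega_T^{\rm last}=\frac{D^2}{2\alpha T}+\Delta\Big(1+\sum_{i=1}^{T-1}\frac1i\Big).$$

**Remark 3.4.** The correction is the equality case of the basic inequality. By (7), the numbers $F_t=f(x_\star)+D^2/(2S_1)+c_t$ give equality in (3) for $(k,u)=(1,x_\star)$ and for every $(k,x_k)$ with $k<T$. They also give equality in (5). Thus no combination of these $T$ scalar inequalities improves on the two we used. This does not assert that an actual method attains the bound.

> **Takeaway:** For the corrected losses, the last iterate is the best iterate, and the bound on the average applies to it directly.

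## 4. Model Choices

To compare methods through Theorem 3.3, one needs bounds on $\delta_t$. Write $f_t:=f(x_t,s_t)$ and let $g_t\in\partial f(x_t,s_t)$. By (1) and (2),

$$\delta_t=\max_{h\in\mathbb R^d}\Big\{f_t-f_{x_t}(x_t+h,s_t)-\frac{\|h\|^2}{2\alpha_t}\Big\}.\tag{8}$$

Hence a larger model has a smaller index. For the linear model $f_t+\langle g_t,h\rangle$, which defines SGD, the maximum is $\delta_t^{\rm SGD}=\frac{\alpha_t}{2}\|g_t\|^2$.

Schaipp et al. (2026) treat SPS and NGN by computing their indices exactly, and SPP by bounding the model from below. The second approach, which is also close to the one-step estimates of Asi & Duchi (2019), gives all three comparisons.

**Lemma 4.1.** *Let $\eta\ge0$ with $\alpha_t\eta<1$, and let $C\in[-\infty,\infty)$. Suppose that, for all $h$,*

$$f_{x_t}(x_t+h,s_t)\ge\max\big\{f_t+\langle g_t,h\rangle-\tfrac\eta2\|h\|^2,\ C\big\}.$$

*Then*

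$$\boxed{\ \delta_t\le\min\Big\{\frac{\alpha_t\|g_t\|^2}{2(1-\alpha_t\eta)},\ f_t-C\Big\}.\ }$$

*Proof.* The expression maximized in (8) is at most $f_t-C$. It is also at most $-\langle g_t,h\rangle-\frac{1-\alpha_t\eta}{2\alpha_t}\|h\|^2$, whose maximum over $h$ is the first term of the bound. ∎

**Truncated model (SPS).** Given a lower bound $C_t\le\inf_z f(z,s_t)$, the model is $\max\{f_t+\langle g_t,h\rangle,C_t\}$. Taking $\eta=0$ and $C=C_t$ gives

$$\delta_t^{\rm SPS}\le\min\{\delta_t^{\rm SGD},\,f_t-C_t\}.$$

**Square-root model (NGN).** For $f_t>0$, the model is

$$\Big(\sqrt{f_t}+\frac{\langle g_t,h\rangle}{2\sqrt{f_t}}\Big)^2=f_t+\langle g_t,h\rangle+\frac{\langle g_t,h\rangle^2}{4f_t}.$$

Taking $\eta=0$ and $C=0$ gives $\delta_t^{\rm NGN}\le\min\{\delta_t^{\rm SGD},f_t\}$. As Schaipp et al. note, this model need not satisfy (A2), which must be checked before Theorem 3.3 is applied.

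**Exact model (SPP).** The model is $f(\cdot,s_t)$ itself. If it is $\eta$-weakly convex and $\alpha_t\eta<1$, the lemma applies with $C=\inf_z f(z,s_t)$. In the convex case this gives

$$\delta_t^{\rm SPP}\le\min\{\delta_t^{\rm SGD},\,f_t-\inf_z f(z,s_t)\}.$$

> **Takeaway:** For convex losses that are bounded below, at a common point and sample, the indices of SPS, NGN and SPP are at most that of SGD. They also stay bounded as $\alpha_t\to\infty$.

## 5. Conclusion

The last-iterate bound of Schaipp et al. (2026) follows from two instances of the basic inequality, one at $x_\star$ and one at the iterate with the smallest corrected loss. After Lemma 3.1, the proof concerns only a finite sequence of real numbers. It therefore applies unchanged to any method that satisfies (3).
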